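# Minimax Embedding Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An embedding learner fits a prediction function together with a numerical representation of unstructured inputs, under a constraint on the representation. Dai, Shen, and Wang (2022) bounded its regret through an entropy condition. Their explicit rates grow with the embedding dimension and the size of the network, and come without lower bounds. This article replaces the entropy condition by a geometric quantity: how far apart a mixture of admissible embeddings can keep $k$ inputs. The resulting bound holds for every embedding loss and involves neither the embedding dimension nor the number of network parameters. For every constraint that is convex in the squared distances, it is minimax optimal within one logarithmic factor, and its least squares counterpart is optimal within absolute constants. For every quadratic graph loss and every embedding dimension, we determine the minimax regret within a squared logarithm. The results improve the known spectral rates by a power of the sample size. They also show that the rate conjectured by Dai, Shen, and Wang to be nearly optimal for smooth prediction functions is not, and they identify the correct exponent.

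**KEYWORDS:** Graph embedding; Kolmogorov width; Minimax regret; Packing radius; Unstructured data

## 1. Introduction

Words, documents, and proteins have to be turned into vectors before most prediction methods can use them. A two-stage method fixes these vectors in advance. The embedding learner of Dai, Shen, and Wang (2022), hereafter DSW, estimates them jointly with a prediction function, which we call the head. External information enters through a constraint $U(X)\le C$ on the embedding $X$.

Theorem 1 of DSW bounds the regret of this learner by the solution of a bracketing entropy equation. For a graph loss, their corollaries give an estimation error of order $\{(|\Theta_N|+K^*p)/n\}^{1/(2-\kappa)}$, up to logarithms. Here $|\Theta_N|$ counts the parameters of the head, $p$ is the embedding dimension, $K^*$ counts the small eigenvalues of the graph matrix, and $\kappa$ is a variance exponent.

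Several related problems are understood. For a fixed metric, covering and packing numbers govern Lipschitz classification (von Luxburg and Bousquet 2004; Gottlieb, Kontorovich, and Krauthgamer 2014). For a scalar signal, minimax rates are known on graphs with a prescribed geometry (Kirichenko and van Zanten 2017; Green, Balakrishnan, and Tibshirani 2021). For learned representations, Maurer and Pontil (2016) bounded the complexity of composite classes, and Papageorgiou (2026) gave a parameter-counting bound for embedding tables. Closest to our setting, Magen and Shamir (2023) studied $\Lambda$-Lipschitz functions of a linear map with Frobenius norm at most $B$. They found the worst-case sample complexity $\exp\{\widetilde\Theta(\Lambda^2B^2/\epsilon^2)\}$ at accuracy $\epsilon$. None of these results determines the rate for an arbitrary given embedding constraint.

Three questions therefore remain. First, which feature of the constraint determines the regret? Second, how much does the embedding dimension matter? Third, is the rate $n^{-\alpha/(\alpha+p)}$ for $\alpha$-smooth heads nearly optimal, as DSW conjectured?

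This article answers them for Lipschitz losses and heads. Theorem 1 bounds the regret of the DSW estimator by packing radii, for any constraint, and Theorem 2 gives the matching lower bound for convex constraints. Both rest on Lemma 1, which finds one random partition of the inputs that suits all admissible embeddings at once. A fixed dimension $p$ destroys convexity. Theorem 3 treats this case for all quadratic graph losses and shows that the dimension stops mattering at $p=3\log n$. Table 1 lists some consequences.

**Table 1.** Regret rates when $\mu=\kappa=1$ in Assumptions A1 and A2. The $\sigma_k$ are the eigenvalues of the graph matrix $Q$.

| Setting | DSW | This article |
|---|---|---|
| Linear head, any $Q$, $\sigma_k\asymp k^{2b}$ | $n^{-b/(b+1)}$ | $n^{-(b+1/2)/(b+1)}$ |
| $\alpha$-smooth head, Laplacian $Q$, $\sigma_k\asymp k^{2b}$ | $n^{-\alpha/(\alpha+p)}+n^{-b/(b+1)}$ | $n^{-(b+1/2)/(b+1)}$ |
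| $\alpha$-smooth head, any $Q$, bounded $K^*$ | $n^{-\alpha/(\alpha+p)}$ | $n^{-\alpha/\max(p,\,\alpha+p/2)}$ |

NOTE: Logarithms and the eigenvector factors of DSW are dropped. The eigenvalue condition is for $k\ge2$.

Section 2 defines the packing radii. Section 3 gives the general theory, and Section 4 treats graph embedding. Section 5 compares the learner with two-stage and transfer methods, and Section 6 concludes. All proofs are in the Appendix.

## 2. Embedding Learning and Packing Radii

### 2.1. The Learner

Let $\mathcal S$ be a set of $N$ inputs, and let $(S_i,Y_i)_{i\le n}$ be independent copies of $(S,Y)$. An embedding $X:\mathcal S\to\mathbb R^p$ is identified with a $p\times N$ matrix. Let $\mathcal D$ be any nonempty set of embeddings, for example $\{X:U(X)\le C\}$ with or without a bound on the entries. Let $\mathcal F$ be a class of heads $f:\mathbb R^p\to[-1,1]$. For a surrogate loss $V$, a penalty $J\ge0$, and $\lambda\ge 0$, the cost of $\theta=(f,X)\in\mathcal F\times\mathcal D$ is

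$$
\frac1n\sum_{i=1}^n V\big(f(X(S_i)),Y_i\big)+\lambda J(f). \tag{1}
$$

Write $V_g=V(g(S),Y)$, and let $g^*$ minimize $\mathbb EV_g$ over all functions $g$ on $\mathcal S$. The surrogate regret of $g=f\circ X$ is $e_V(\theta)=e_V(g)=\mathbb E(V_g-V_{g^*})$. Its regret under the learning loss of interest is $e(\theta)$.

Fix any $\bar\theta=(\bar f,\bar X)\in\mathcal F\times\mathcal D$, and put $\upsilon_n^2=e_V(\bar\theta)$ and $\bar J=\max\{J(\bar f),1\}$. The embedding learner $\hat\theta=(\hat f,\hat X)$ is any element of $\mathcal F\times\mathcal D$ whose cost exceeds that of $\bar\theta$ by at most $1/n$. Global minimizers qualify.

Unbounded heads can be handled by clipping to $[-1,1]$. If clipping does not increase $V$, as with the hinge and $\psi$-losses, and $|\bar f\circ\bar X|\le1$, then the clipped minimizer qualifies. It defines the same classifier.

### 2.2. Packing Radii

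**Definition 1 (Packing radius).** For $2\le k\le N$, let

$$
r_k(\mathcal D)=\sup_{X\in\mathcal D}\ \max_{T\subset\mathcal S,\ |T|=k}\ \min_{s\ne t\in T}\|X(s)-X(t)\|_2 .
$$

Set $r_1=\infty$, and $r_k=0$ for $k>N$.

**Definition 2 (Mixture).** A mixture of $X_1,\dots,X_m\in\mathcal D$, with weights $w_j\ge0$ summing to one, is the stacked embedding $Z=(\sqrt{w_1}X_1,\dots,\sqrt{w_m}X_m)$ into $\mathbb R^{mp}$. The set of all mixtures is $\operatorname{mix}\mathcal D$. We call $\mathcal D$ *metrically convex* if every mixture has the same pairwise distances as some member of $\mathcal D$.

Mixing averages the Gram matrices $X^\top X$. Hence $\{U\le C\}$ is metrically convex whenever $U$ is a convex function of $X^\top X$ and $p\ge N$. This covers the locally linear, Laplacian eigenmap, and Word2Vec losses in DSW. A single fixed embedding is also metrically convex.

Let $\mathcal G_\Lambda(\mathcal D)$ consist of all $f\circ X$ with $X\in\mathcal D$ and $f:\mathbb R^p\to[-1,1]$ having Euclidean Lipschitz constant $\operatorname{Lip}(f)\le\Lambda$. Put

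$$
\rho_k=\min\{1,\ \Lambda\, r_k(\operatorname{mix}\mathcal D)/2\}.
$$

For a distribution $\pi$ on $\mathcal S$ and a partition $\mathcal P$, let $\Pi_{\mathcal P}$ be the orthogonal projection in $L_2(\pi)$ onto the functions that are constant on each cell.

**Lemma 1.** *For every $\pi$ and $k\ge1$, there is a distribution $\psi$ on partitions with at most $k$ cells such that*

$$
\sup_{g\in\mathcal G_\Lambda(\mathcal D)}\ \sum_{\mathcal P}\psi(\mathcal P)\,\|g-\Pi_{\mathcal P}g\|_{L_2(\pi)}^2\le4\rho_{k+1}^2 .
$$

*Moreover, one subspace of $L_2(\pi)$ of dimension at most $2k$ lies within distance $3\rho_{k+1}$ of every $g\in\mathcal G_\Lambda(\mathcal D)$.*

Different embeddings may cluster the inputs in unrelated ways. Lemma 1 shows that a single linear space nevertheless approximates every resulting predictor, so the embeddings never have to be counted.

## 3. Theory

The following conditions are imposed for all $\theta=(f,X)\in\mathcal F\times\mathcal D$.

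**Assumption A1 (Conversion).** For some $c_1,\mu>0$, $e(\theta)\le c_1e_V(\theta)^\mu$.

**Assumption A2 (Variance).** For some $c_2>0$ and $\kappa\in[0,1]$, $\operatorname{var}(V_{f\circ X}-V_{g^*})\le c_2e_V(\theta)^\kappa$.

**Assumption B (Lipschitz continuity).** (i) For every $y$, $V(\cdot,y)$ is 1-Lipschitz on $[-1,1]$. (ii) $\operatorname{Lip}(f)\le\Lambda\max\{1,J(f)/\bar J\}$.

Assumptions A1 and A2 are the conversion and variance conditions of DSW, and their corollaries also require a Lipschitz loss. Assumption B(ii) holds for clipped linear heads with $J=\|\beta\|_2^2$ and $\Lambda=\bar J^{1/2}$. It holds with any penalty for $\Lambda$-Lipschitz networks of any width and depth. We assume nothing about entropy.

Define $\ell_n=\log(en)$ and

$$
\delta_n(\rho)=\max_{1\le k\le n}\min\Big\{\rho_k\sqrt{\frac kn},\ \Big(\frac kn\Big)^{\frac1{2-\kappa}}\Big\},\qquad
\gamma(q)=\frac1{\max\{q,\ 2-\kappa+\kappa q/2\}} . \tag{2}
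$$

**Theorem 1.** *Under Assumptions A2 and B, let $\epsilon_n=\delta_n(\rho)\,\ell_n$. There are constants $c_3,c_4$, depending only on $c_2$, with the following property. If $\lambda\bar J\ge c_3\epsilon_n$, or if all heads in $\mathcal F$ are $\Lambda$-Lipschitz, then for every $x\ge1$,*

$$
\mathbb P\Big[e_V(\hat\theta)>c_4\Big\{\upsilon_n^2+\lambda\bar J+\epsilon_n+(x/n)^{\frac1{2-\kappa}}\Big\}\Big]\le e^{-x}. \tag{3}
$$

*If all heads are $\Lambda$-Lipschitz and $\rho_k\le Ak^{-1/q}$ for $k\le n$, where $0<q\ne2$, then (3) also holds with $\epsilon_n=n^{-\gamma(q)}$ and $c_4$ depending on $c_2$, $A$, and $q$.*

Under Assumption A1, the choices $\lambda\bar J=c_3\epsilon_n$ and $x=n\epsilon_n^{2-\kappa}$ give a statement of the same form as Theorem 1 of DSW:

$$
\mathbb P\big\{e(\hat\theta)>c\,(\epsilon_n+\upsilon_n^2)^\mu\big\}\le\exp(-n\epsilon_n^{2-\kappa}).
$$

The rate is now explicit, and the constants do not depend on $p$, $N$, $U$, or the architecture of the head.

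To assess sharpness, define the minimax regret of a class $\mathcal G$ of predictors by

$$
\mathcal M_n(\mathcal G)=\sup_V\ \inf_{\hat g}\ \sup_P\ \mathbb E\,e_V(\hat g).
$$

Here $V$ ranges over losses satisfying B(i), and $\hat g$ over all estimators. The law $P$ of $(S,Y)$ ranges over those for which $g^*\in\mathcal G$ and A2 holds on $\mathcal G$ with the given $\kappa$ and $c_2=40$.

**Theorem 2.** *Let $\mathcal D$ be metrically convex.*

*(a) For an absolute constant $c$ and all $n$, $\Lambda$, and $\kappa$,*

$$
\delta_n(\rho)/8\ \le\ \mathcal M_n(\mathcal G_\Lambda(\mathcal D))\ \le\ c\,\delta_n(\rho)\,\ell_n .
$$

*If $\rho_k\asymp k^{-1/q}$ for $k\le n$, with $q\ne2$, then $\mathcal M_n\asymp n^{-\gamma(q)}$. The embedding learner attains both upper bounds.*

*(b) Let $\eta_n=\max_{k\le n}\min(\rho_k^2,k/n)$. Over all laws with $|Y|\le1$ and $g^*=\mathbb E(Y\mid S=\cdot)\in\mathcal G_\Lambda(\mathcal D)$,*

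$$
\eta_n/16\ \le\ \inf_{\hat g}\sup_P\ \mathbb E\{\hat g(S)-g^*(S)\}^2\ \le\ 18\,\eta_n .
$$

The lower bounds hold for each constraint separately. Our lower bounds on $\mathcal M_n$ all use the absolute loss with responses $Y=aY'$, where $Y'=\pm1$. This is the Lipschitz margin loss $|a-Y'z|$, which the assumptions of DSW admit. Part (b) shows that a particular loss can permit a faster rate. Its upper bound uses an average of partition estimators in place of (1).

## 4. Graph Embedding

Let $Q$ be positive semidefinite with eigenvalues $\sigma_1\le\dots\le\sigma_N$, and set $\sigma_{N+1}=\infty$. For $C>0$, let

$$
\mathcal D_p=\Big\{X\in\mathbb R^{p\times N}:\ U(X)=\tfrac12\operatorname{Tr}(XQX^\top)\le C\Big\}.
$$

For small $p$, this set need not be metrically convex, and a second radius enters. For $T\subset\mathcal S$, define the Schur complement $Q_T$ by $z^\top Q_Tz=\min\{x^\top Qx:x|_T=z\}$. Let

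$$
d_k=\max_{|T|=k}\Big(\frac{2C}{k\|Q_T\|_{\rm op}}\Big)^{1/2},\qquad
\rho_k^{(p)}=\min\Big[1,\ \Lambda\max\Big\{\frac{r_k(\mathcal D_p)}2,\ d_k\Big\}\Big],
$$

with $d_k=0$ for $k>N$. The radius $r_k(\mathcal D_p)$ measures what the head can fit with the embedding held fixed. The radius $d_k$ measures what the embedding can fit with the head held fixed.

**Theorem 3.** *Let $Q$, $C$, and $p$ be arbitrary and $\mathcal D\subset\mathcal D_p$. Under Assumptions A2 and B, the first assertion of Theorem 1 holds with $\epsilon_n=\delta_n(\rho^{(p)})\ell_n^2$. For an absolute constant $c$,*

$$
\delta_n(\rho^{(p)})/8\ \le\ \mathcal M_n(\mathcal G_\Lambda(\mathcal D_p))\ \le\ c\,\delta_n(\rho^{(p)})\,\ell_n^2 .
$$

*If $p\ge3\log n$, then $\ell_n^2$ can be replaced by $\ell_n$, and $\delta_n(\rho^{(p')})\le6\,\delta_n(\rho^{(p)})$ for every $p'$.*

Thus, for every graph matrix, raising the dimension beyond $3\log n$ increases the minimax regret by at most a logarithmic factor. We next give bounds in terms of eigenvalues alone.

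**Corollary 1 (Laplacian losses and linear heads).** *Assume A2, B, and $\mathcal D\subset\mathcal D_p$. Suppose that either (i) $Q$ is the Laplacian of a graph with nonnegative symmetric weights, or (ii) the heads are clipped linear functions $\beta^\top x$. Then the first assertion of Theorem 1 holds with*

$$
\epsilon_n=\min_{1\le K\le N}\Big\{\Big(\frac{K\ell_n}n\Big)^{\frac1{2-\kappa}}+\Lambda\ell_n\sqrt{\frac C{n\sigma_{K+1}}}\Big\}. \tag{4}
$$

The effective dimension $K^*$ of DSW balances a parameter count against a term of order at least $\Lambda(C/\sigma_{K+1})^{1/2}$. In (4), that term is divided by $\sqrt n$, and the count $|\Theta_N|+Kp$ becomes $K$. If $\sigma_k\asymp k^{2b}$ and $C,\Lambda$ are fixed, the exponent of $1/n$ improves from $b/\{1+b(2-\kappa)\}$ to $(b+1/2)/\{1+b(2-\kappa)\}$.

Case (ii) is close to the kernel bounds of Bartlett, Bousquet, and Mendelson (2005). Case (i) says that, under a Laplacian loss, an arbitrary Lipschitz network obeys the same bound as a linear head.

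**Corollary 2 (Restricted nonlinear heads).** *Assume A2 and B(i). Let the members of $\mathcal D\subset\mathcal D_p$ take values in $[-B,B]^p$, let all heads be $\Lambda$-Lipschitz, and fix $1\le K\le N$.*

*(a) If $H_{\mathcal F}$ is the sup-norm entropy of $\mathcal F$ on this cube, then (3) holds with*

$$
\epsilon_n=\Big\{\frac{H_{\mathcal F}(1/(2n))+pK\log(e+8n\Lambda B\sqrt p)}n\Big\}^{\frac1{2-\kappa}}+\Lambda\ell_n\sqrt{\frac{pC}{n\sigma_{K+1}}} .
$$

*(b) Let $\mathcal F$ be the unit ball of $W^\alpha_\infty([-B,B]^p)$, with integer $\alpha\ge1$. Then (3) holds with*

$$
\epsilon_n=n^{-\gamma(p/\alpha)}+\ell_n\sqrt{\frac C{n\sigma_{K+1}}}, \tag{5}
$$

*where $c_4$ also depends on $\alpha,p,B,K$, and the first term is multiplied by $\ell_n$ if $p=2\alpha$.*

*(c) In the setting of (b), for each $n$ there is a locally linear embedding constraint, with $K=p+1$ and $C/\sigma_{K+1}\le n^{-2}$, for which the minimax regret is at least $c\,n^{-\gamma(p/\alpha)}$. Here $c>0$ depends only on $\alpha,p,B$.*

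Parts (b) and (c) settle the conjecture stated after Corollary 2 of DSW. For bounded $K^*$, they obtain the surrogate rate $n^{-\gamma_0}$ up to logarithms, where $\gamma_0=1/(2-\kappa+p/\alpha)$. They conjecture that it is nearly optimal when $\mu=\kappa=1$.

With their network sizes and a nonconstant true head, their definition of $K^*$ gives $(C/\sigma_{K^*+1})^{1/2}=O(n^{-\gamma_0}\log n)$. Since $0<\gamma(p/\alpha)-\gamma_0<1/2$, the second term of (5) is then negligible. Hence, with A1 and A2 holding on the Sobolev ball and $\mu=\kappa=1$, the optimal rate in that regime is

$$
n^{-2\alpha/(2\alpha+p)}\quad(p<2\alpha),\qquad n^{-\alpha/p}\quad(p>2\alpha).
$$

Both are faster than $n^{-\alpha/(\alpha+p)}$ by a power of $n$. These exponents are familiar from minimum contrast estimation with observed covariates (Birgé and Massart 1993; Shen and Wong 1994). Corollary 2 shows that they persist, and are sharp, when the embedding is learned.

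## 5. Connections With Other Methods

### 5.1. Two-Stage Methods

A two-stage method corresponds to $\mathcal D=\{X\}$. Write $\delta_n^X$ for its value of (2). If $\mathcal D$ is metrically convex, the definitions give

$$
\delta_n(\rho)=\sup_{X\in\mathcal D}\delta_n^X .
$$

By Theorem 2, learning with an unknown embedding in $\mathcal D$ is at most one logarithmic factor harder than learning with the hardest known embedding in $\mathcal D$. For least squares, the factor is an absolute constant.

Also, $\delta_n(\rho)\le(N/n)^{1/(2-\kappa)}$ for every constraint and every $p$. The estimation error of the embedding learner therefore never exceeds the one-hot rate by more than a logarithmic factor.

### 5.2. Transfer Embedding

The transfer loss of DSW keeps $X$ near a pretrained embedding $\widetilde X$. Its minimax regret can also be found in every dimension.

**Corollary 3.** *Let $\mathcal D=\{X:\|X-\widetilde X\|_F^2\le C\}$ and*

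$$
t_n=\min\Big[\Lambda\sqrt{C/n},\ \{\min(N,n)/n\}^{1/(2-\kappa)}\Big].
$$

*For absolute constants $c,c'>0$ and all $\widetilde X$ and $p$,*

$$
c\,(\delta_n^{\widetilde X}+t_n)\le\mathcal M_n(\mathcal G_\Lambda(\mathcal D))\le c'\,(\delta_n^{\widetilde X}+t_n)\,\ell_n .
$$

## 6. Conclusion and Summary

Packing radii bound the regret of embedding learning for every embedding loss. Up to logarithms, we have determined the minimax regret for metrically convex constraints, and for quadratic and transfer constraints in every dimension.

Three limits should be noted. The lower bounds take the worst case over the law of $S$ and, except in Theorem 2(b), over Lipschitz losses. For the ordinal loss, and for the Word2Vec loss with $p<N$, we prove only the upper bound. Finally, as in DSW, the statistical theory does not guarantee that an algorithm finds $\hat\theta$.

## Appendix: Technical Proofs

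Constants $c$ may change from line to line. Let $P_n$ be the empirical measure and $\|\cdot\|_n$ the norm of $L_2(P_n)$. For a class of predictors, $H(u)$ is the largest logarithm of its $u$-covering number in $\|\cdot\|_n$ over all samples of size $n$. The width $w(m)$ of a set is the least $r$ such that some subspace of dimension at most $m$ lies within $r$ of each of its points.

For any sequence $\rho$ in $[0,1]$ with $\rho_1=1$, put $\delta=\delta_n(\rho)$ and $k_0=\lfloor n\delta^{2-\kappa}\rfloor+1$. Definition (2) gives

$$
n^{-\frac1{2-\kappa}}\le\delta\le1,\qquad k_0\le2n\delta^{2-\kappa},\qquad \rho_k\le\delta\sqrt{n/k}\quad(k_0\le k\le n). \tag{6}
$$

### A.1. Proof of Lemma 1

If $\rho_{k+1}=1$, both claims are trivial. Otherwise put $r=r_{k+1}(\operatorname{mix}\mathcal D)=2\rho_{k+1}/\Lambda$.

Take finitely many $g_j=f_j\circ X_j$ in the class, weights $w_j$, and the corresponding mixture $Z$. A maximal set of inputs with pairwise $Z$-distances greater than $r$ has at most $k$ members. Assign each $s$ to a member $c(s)$ within distance $r$, and let $\mathcal P$ be the resulting partition. Since $g_j\circ c$ is constant on its cells,

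$$
\sum_jw_j\|g_j-\Pi_{\mathcal P}g_j\|^2\le\sum_jw_j\|g_j-g_j\circ c\|^2\le\Lambda^2\max_s\|Z(s)-Z(c(s))\|_2^2\le4\rho_{k+1}^2 .
$$

Consider the vectors $(\|g-\Pi_{\mathcal P}g\|^2)_{\mathcal P}$, indexed by the finitely many partitions with at most $k$ cells. Their closed convex hull is compact, and each of its points has a coordinate at most $4\rho_{k+1}^2$. The minimax theorem yields $\psi$.

Let $\bar\Pi=\sum_{\mathcal P}\psi(\mathcal P)\Pi_{\mathcal P}$. Then $0\preceq\bar\Pi\preceq I$ and $\operatorname{Tr}\bar\Pi\le k$. The eigenvectors with eigenvalues above $1/2$ span a space $E$ of dimension at most $2k$, and

$$
\operatorname{dist}^2(g,E)\le2\langle g,(I-\bar\Pi)g\rangle\le8\rho_{k+1}^2 .\qquad\square
$$

### A.2. Three Auxiliary Lemmas

These lemmas adapt standard arguments: the passage from widths to entropy (Carl 1981), localization (Koltchinskii 2011), and Assouad's method (Tsybakov 2009).

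**Lemma 2.** *Suppose a subset of the ball of radius $R$ about the origin in a Euclidean space has $w(m)\le Am^{-1/q}$ for all $m\ge m_0\ge1$. Then its $u$-entropy is at most $m_0\log(1+4R/u)+c_q(A/u)^q$.*

*Proof.* Let $m_j=2^jm_0$, and let $j^*\ge0$ be least with $Am_{j^*}^{-1/q}\le u/2$. Let $\Pi_j$ project onto the sum of optimal subspaces for $m_0,\dots,m_j$. Each point $g$ has the orthogonal decomposition

$$
g=\Pi_0g+\sum_{j=1}^{j^*}(\Pi_j-\Pi_{j-1})g+(I-\Pi_{j^*})g .
$$

The last term has norm at most $u/2$. Cover the first term at accuracy $u/2$, which by the volume bound costs entropy $m_0\log(1+4R/u)$.

With $i=j^*-j+1$, block $j$ has dimension at most $2^{1-i}m_{j^*}$ and norm at most $2^{i/q}u/2$. Cover it at accuracy $2^{-i/2}u/2$. The total squared error is at most $3u^2/4$. The blocks contribute entropy at most

$$
m_{j^*}\sum_{i\ge1}2^{1-i}\log(1+2^{1+i/q+i/2})\le c_qm_{j^*}.
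$$

They occur only if $j^*\ge1$, and then $m_{j^*}\le2(2A/u)^q$. $\square$

In $L_2(P_n)$, the class $\mathcal G_\Lambda(\mathcal D)$ has $w(m)=0$ for $m\ge n$. For $2\le m<n$, Lemma 1 gives $w(m)\le3\rho_{\lfloor m/2\rfloor+1}$. Therefore, if $\rho_k\le Ak^{-1/q}$ for $k_1\le k\le n$, this class satisfies

$$
H(u)\le2k_1\log(5/u)+c_q(A/u)^q,\qquad 0<u\le1. \tag{7}
$$

**Lemma 3.** *Let $\mathcal G\ni\bar g$ be a class of $[-1,1]$-valued predictors satisfying A2 and B(i). Suppose that $H(u)\le A_0+(A_1/u)^2+A_2u^{-q}$ on $[1/n,1]$, where $A_0\ge1$ and $q\neq2$. Put*

$$
\tau=(A_0/n)^{\frac1{2-\kappa}}+A_1\ell_n/\sqrt n+1\{A_2>0\}\,n^{-\gamma(q)} .
$$

*For $x\ge1$, with probability at least $1-e^{-x}$, every $g\in\mathcal G$ satisfies*

$$
(P-P_n)(V_g-V_{\bar g})\le\tfrac12e_V(g)+e_V(\bar g)+c\big\{\tau+(x/n)^{\frac1{2-\kappa}}\big\}.
$$

*The constant depends only on $c_2$ and, if $A_2>0$, on $A_2$ and $q$.*

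*Proof.* The left side is at most 4, so we may assume $\tau\le1$ and $x\le n$. Note that $\tau\ge1/n$. Define the increasing concave function

$$
\Phi(s)=\tau+n^{-1/2}\int_0^s\sqrt{1+H(u\vee\tau)}\,du .
$$

At $s=\tau^{\kappa/2}$, the first two entropy terms contribute at most $\tau^{\kappa/2}\sqrt{2A_0}$ and $A_1\ell_n$ to the integral. The third, if present, contributes at most $c\tau^{\kappa(2-q)/4}$ for $q<2$ and $c\tau^{1-q/2}$ for $q>2$. Each contribution is at most $c\sqrt n\,\tau$. By concavity, $\Phi(s)\le c(\tau+\tau^{1-\kappa/2}s)$ for all $s\ge0$.

For $t\ge\max\{\tau,e_V(\bar g)\}$, let $\mathcal L_t=\{V_g-V_{\bar g}:e_V(g)\le t\}$. Its members $h$ are bounded by 2, its entropy is at most $H$, and A2 gives

$$
Ph^2\le4c_2t^\kappa+\min(t,2)^2\le ct^\kappa .
$$

Let $R=\mathbb E\sup_{\mathcal L_t}|n^{-1}\sum_i\varepsilon_ih(S_i,Y_i)|$, with independent random signs $\varepsilon_i$, and let $\hat s=\sup_{\mathcal L_t}\|h\|_n$. Dudley's chaining bound, stopped at scale $\tau$, gives $R\le c\,\mathbb E\Phi(\hat s)$. Symmetrization and contraction give $\mathbb E\hat s^2\le ct^\kappa+16R$. Hence

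$$
R\le c\tau+c\tau^{1-\kappa/2}(t^{\kappa/2}+\sqrt R),\qquad\text{so}\qquad R\le c\tau^{1-\kappa/2}t^{\kappa/2}.
$$

Talagrand's inequality (see Koltchinskii 2011, chap. 2) now gives, with probability at least $1-e^{-x'}$,

$$
\sup_{\mathcal L_t}|(P-P_n)h|\le c\big\{\tau^{1-\kappa/2}t^{\kappa/2}+\sqrt{t^\kappa x'/n}+x'/n\big\}.
$$

Apply this for $j\ge0$ with $t=t_j=2^jt_0$ and $x'=x+j+1\le2^{j+1}x$, where $t_0=e_V(\bar g)+c'\{\tau+(x/n)^{1/(2-\kappa)}\}$. If $c'$ is large enough, every right side is at most $t_j/4$. The failure probabilities sum to less than $e^{-x}$. For each $g$, the least $j$ with $e_V(g)\le t_j$ has $t_j\le t_0+2e_V(g)$, which proves the claim. $\square$

**Lemma 4.** *Let $\mathcal G$ be a class of $[-1,1]$-valued predictors, $k\le n$, and $a_k\le1$. Suppose that, for each $0<a<a_k$, there are $k$ inputs on which $\mathcal G$ realizes every vector in $\{-a,a\}^k$. Then*

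$$
\mathcal M_n(\mathcal G)\ge\tfrac18\min\big\{a_k\sqrt{k/n},\ (k/n)^{1/(2-\kappa)}\big\}.
$$

*Proof.* Fix $a<\min\{a_k,(k/n)^{\kappa/(4-2\kappa)}\}$, corresponding inputs $s_1,\dots,s_k$, and $h=\frac12\sqrt{k/n}$. Use $V(z,y)=|z-y|$. For $\xi\in\{\pm1\}^k$, let $S$ be uniform on these inputs. Given $S=s_i$, let $Y=\xi_ia$ with probability $(1+h)/2$, and $Y=-\xi_ia$ otherwise. Then $g^*(s_i)=\xi_ia$, so $g^*$ can be chosen in $\mathcal G$.

We first verify A2. For $g\in\mathcal G$, let $D=|g(S)-g^*(S)|\le2$, let $\varphi$ be the conditional excess loss given $S$, and write $e=\mathbb E\varphi\le2$. The conditional risk has absolute slope $h$ on $(-a,a)$ and 1 outside. Thus $\varphi\ge hD$ and $\varphi\ge D-2a$. If $D\ge4a$, then $D^2\le4\varphi$. Otherwise $D^2\le\min(16a^2,4a\varphi/h)$. Since $a^{2-\kappa}\le(2h)^\kappa$,

$$
\operatorname{var}(V_g-V_{g^*})\le\mathbb ED^2\le4e+(16a^2)^{1-\kappa}(4ae/h)^\kappa\le40e^\kappa .
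$$

If $\xi$ and $\xi'$ differ in one coordinate, the Kullback–Leibler divergence between the sample laws is $(n/k)h\log\{(1+h)/(1-h)\}\le4nh^2/k=1$. By Pinsker's inequality, their total variation distance is at most $2^{-1/2}<3/4$. Because $|z-a|+|z+a|\ge2a$, the average over $\xi$ of $\mathbb E|\hat g(s_i)-\xi_ia|$ is at least $a/4$ for each $i$. The inequality $\varphi\ge hD$ holds for all real predictions, so the average regret is at least $ha/4$. Let $a$ increase to its bound. $\square$

### A.3. Proof of Theorem 1

*Step 1: Lipschitz heads.* By (6) and (7) with $q=2$,

$$
H(u)\le2k_0\log(5n)+cn\delta^2/u^2\qquad(1/n\le u\le1).
$$

Thus Lemma 3 applies with $\tau\le c\delta\ell_n$. Under the polynomial condition, (7) with $k_1=1$ gives $H(u)\le cu^{-q}$, and then $\tau\le2n^{-\gamma(q)}$.

Write $\hat g=\hat f\circ\hat X$ and $\bar g=\bar f\circ\bar X$. The definition of $\hat\theta$ gives

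$$
e_V(\hat\theta)\le\upsilon_n^2+(P-P_n)(V_{\hat g}-V_{\bar g})+\lambda\bar J-\lambda J(\hat f)+1/n. \tag{8}
$$

Together with Lemma 3, this proves (3) when all heads are $\Lambda$-Lipschitz.

*Step 2: The penalty.* For $j\ge0$, let $\mathcal G_j$ consist of the $f\circ X$ with $f\in\mathcal F$, $X\in\mathcal D$, and $\operatorname{Lip}(f)\le2^j\Lambda$. By B(ii), $\bar g\in\mathcal G_0$. Replacing $\Lambda$ by $2^j\Lambda$ multiplies $\epsilon_n$ by at most $2^j$.

Apply Lemma 3 to each $\mathcal G_j$ with $x+j+1$ in place of $x$, and note that $\{(j+1)/n\}^{1/(2-\kappa)}\le2^j\epsilon_n$. By B(ii), $\hat g\in\mathcal G_j$ for some $j$ with $2^j\le2\{1+J(\hat f)/\bar J\}$. With probability at least $1-e^{-x}$, (8) therefore yields

$$
\tfrac12e_V(\hat\theta)\le2\upsilon_n^2+\lambda\bar J+c\epsilon_n+c(x/n)^{\frac1{2-\kappa}}+(c\epsilon_n/\bar J-\lambda)J(\hat f).
$$

The last term is nonpositive if $c_3\ge c$. $\square$

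This argument proves the first assertion of the theorem for any $\epsilon_n\ge n^{-1/(2-\kappa)}$ such that Lemma 3 applies to each $\mathcal G_j$ with $\tau\le c2^j\epsilon_n$. The rates in Theorem 3 and Corollary 1 grow at most linearly in $\Lambda$. For those results it thus suffices to bound the entropy for $\Lambda$-Lipschitz heads.

### A.4. Proof of Theorem 2

(a) For the upper bounds, minimize (1) within $1/n$, with $\lambda=0$, over all $\Lambda$-Lipschitz heads. Take $\bar g=g^*$ and integrate (3).

If $a<\rho_k$, metric convexity provides $X\in\mathcal D$ and $k$ inputs whose images are at least $2a/\Lambda$ apart. Every assignment of $\pm a$ to these images is $\Lambda$-Lipschitz. It extends to $\mathbb R^p$ with the same constant and can be clipped to $[-1,1]$. Lemma 4 gives the lower bound. In the polynomial case, take $k=n$ if $q>2$, and $k=\lceil n^{\kappa q\gamma(q)/2}\rceil$ if $q<2$.

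(b) Let $S_{n+1}$ be the test input, and let $\pi$ be the empirical law of $S_1,\dots,S_{n+1}$. With $k=\lfloor n\eta_n\rfloor\ge1$, choose $\psi$ in Lemma 1 as a function of $\pi$ alone. For each partition, predict the mean training response in the cell of $S_{n+1}$, or zero if there is none. Average these predictions under $\psi$.

By Jensen's inequality and exchangeability, the risk is at most the expected $\psi$-average of the mean squared leave-one-out error for $g^*$ over the $n+1$ observations. Condition on the inputs. In a cell with $m\ge2$ observations, the bias at $S_i$ is $\frac m{m-1}(\Pi_{\mathcal P}g^*-g^*)(S_i)$, and the variances sum to at most $m/(m-1)\le2$. A cell with one observation contributes at most 1. The risk is therefore at most $16\rho_{k+1}^2+2k/n$. This is at most $18\eta_n$, because either $k=n$ and $\eta_n=1$, or $k<n$ and $(k+1)/n>\eta_n$ forces $\rho_{k+1}^2\le\eta_n$.

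For the lower bound, take any $k\le n$ and $a<\min(\rho_k,\frac12\sqrt{k/n})$. Let $S$ be uniform on the inputs from (a), with $Y=\pm1$ and $\mathbb E(Y\mid S=s_i)=\xi_ia$. The divergence calculation in Lemma 4 applies with $a$ in place of $h$. Since $(z-a)^2+(z+a)^2\ge2a^2$, the average risk is at least $a^2/4$. Maximize over $a$ and $k$. $\square$

### A.5. Proof of Theorem 3

We use two published results.

*Restricted invertibility* (Spielman and Srivastava 2012, Theorem 2, with $L=I$ and $\epsilon=1/2$). If $v_1,\dots,v_n\in\mathbb R^m$ satisfy $\sum_iv_iv_i^\top=I$, then some $\lfloor m/4\rfloor$ of them are linearly independent and have a Gram matrix with smallest eigenvalue at least $m/(4n)$.

*Sign patterns* (Warren 1968; Goldberg and Jerrum 1995). A family of $m$ polynomials of degree at most 2 in $v$ real variables takes at most $(16em)^v$ sign vectors in $\{-1,0,1\}^m$.

*Lower bound.* Let $a<\rho_k^{(p)}$. If $a<\Lambda r_k(\mathcal D_p)/2$, argue as in Section A.4. Otherwise $a<\Lambda d_k$. Let $T$ attain $d_k$. Each $z\in\{\pm a/\Lambda\}^T$ satisfies $z^\top Q_Tz\le2C$, so it extends to a vector $x$ with $x^\top Qx\le2C$. Take $X=(x,0,\dots,0)$, and let the head clip $\Lambda$ times the first coordinate. Lemma 4 applies.

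*Upper bound for $p\ge3\log n$.* We use the random projection of Johnson and Lindenstrauss (1984). Let $Z$ be an embedding in any dimension with $U(Z)\le C$ that keeps $k\le n$ inputs at least $r$ apart. Let $G$ have $p$ rows and independent normal entries with mean zero and variance $1/p$.

Since $\mathbb EU(GZ)=U(Z)$, we have $\mathbb P\{U(GZ)>2C\}\le1/2$. For $v\ne0$, the chi-square Chernoff bound gives

$$
\mathbb P(\|Gv\|_2\le\|v\|_2/4)\le(e^{15/16}/16)^{p/2}\le n^{-2}.
$$

There are fewer than $n^2/2$ pairs. Hence some $GZ/\sqrt2$ belongs to $\mathcal D_p$ and keeps the inputs at least $r/6$ apart.

This applies to all mixtures and to all members of $\mathcal D_{p'}$. Thus $\rho_k\le6\rho_k^{(p)}$ and $\rho_k^{(p')}\le6\rho_k^{(p)}$ for $k\le n$. Theorem 1 completes this case.

*Upper bound for $p<3\log n$.* Use (6) for the sequence $\rho^{(p)}$. Fix $0<u<1$ and put $k=\max\{k_0,\lceil n\delta^2/u^2\rceil\}$. We claim that

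$$
H(4u)\le4kp\log(16en^2)+4k\log(1+2/u). \tag{9}
$$

Let $T_0$ be the set of sampled inputs. If $|T_0|\le4k$, rounding each prediction proves (9). Otherwise $k\le n$, and (6) gives

$$
\Lambda r_k(\mathcal D_p)\le2u,\qquad\Lambda d_k\le u .
$$

Choose an orthonormal basis $\phi_1,\phi_2,\dots$ of $L_2(P_n)$ on $T_0$ that diagonalizes the quadratic form $Q_{T_0}$, with values $\nu_1\le\nu_2\le\cdots$. Apply restricted invertibility to $v_i=n^{-1/2}(\phi_j(S_i))_{j\le4k}$. It yields a set $T$ of $k$ distinct inputs such that $F=(\phi_j(s))_{s\in T,\,j\le4k}$ satisfies $FF^\top\succeq kI$.

Every $z\in\mathbb R^T$ therefore equals $F\beta$ for some $\beta$ with $\|\beta\|_2^2\le\|z\|_2^2/k$. It follows that $z^\top Q_Tz\le\nu_{4k}\|z\|_2^2/k$, and hence $2C/\nu_{4k}\le d_k^2$.

Given $g=f\circ X$, project each row of $X|_{T_0}$ onto the span of $\phi_1,\dots,\phi_{4k}$, and call the result $X'$. Then

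$$
\|g-f\circ X'\|_n\le\Lambda(2C/\nu_{4k})^{1/2}\le u .
$$

The projection does not increase the form $Q_{T_0}$, so $X'$ extends to a member of $\mathcal D_p$.

Join $s,t\in T_0$ when $\Lambda\|X'(s)-X'(t)\|_2\le2u$. This graph is determined by the signs of at most $n^2$ quadratic polynomials in the $4kp$ coefficients of $X'$. At most $(16en^2)^{4kp}$ graphs can therefore occur. None has an independent set of size $k$, because $\Lambda r_k(\mathcal D_p)\le2u$.

For each graph, fix a maximal independent set, and assign every other vertex to a neighbor in that set. Replace each value of $f\circ X'$ by its value at the assigned vertex, rounded within $u$. This changes the function by at most $3u$ and leaves at most $(1+2/u)^k$ possibilities per graph. This proves (9).

Since $p<3\log n$, we obtain $H(u)\le c\ell_n^2(k_0+n\delta^2/u^2)$ on $[1/n,1]$. Lemma 3 applies with $\tau\le c\delta\ell_n^2$. Section A.3 gives (3), and integration gives the minimax upper bound. $\square$

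### A.6. Proof of Corollary 1

Fix $K$ with $\sigma_{K+1}>0$.

(i) We use disjointly supported test functions, a device familiar from spectral partitioning (Lee, Oveis Gharan, and Trevisan 2014). Suppose a mixture $Z$ keeps $s_1,\dots,s_k$ at least $r>0$ apart. The functions

$$
F_i(s)=\big(r/2-\|Z(s)-Z(s_i)\|_2\big)_+
$$

have disjoint supports, and $\|F_i\|_2^2\ge r^2/4$. They also satisfy

$$
\sum_i\{F_i(s)-F_i(t)\}^2\le\|Z(s)-Z(t)\|_2^2 .
$$

This is immediate if at most one index contributes. If $F_i(s)>0$ and $F_j(t)>0$ with $i\ne j$, it follows because the triangle inequality gives $F_i(s)+F_j(t)\le\|Z(s)-Z(t)\|_2$.

Summing against the nonnegative edge weights gives $\sum_iF_i^\top QF_i\le2C$. Ky Fan's principle, applied to the orthonormal vectors $F_i/\|F_i\|_2$, yields $\sigma_1+\dots+\sigma_k\le8C/r^2$. Thus $\rho_k^2\le4\Lambda^2C/(k\sigma_{K+1})$ for $k\ge2K$. Apply (7) with $k_1=2K$ and $q=2$, followed by Lemma 3.

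(ii) If $\|\beta\|_2\le\Lambda$, the vector $x=X^\top\beta$ satisfies $x^\top Qx\le2C\Lambda^2$. Write $x=x_0+x_1$, where $x_0$ is its projection onto the first $K$ eigenvectors. Then $\|x_1\|_2^2\le\omega^2:=2C\Lambda^2/\sigma_{K+1}$.

Outside the $m$ most frequent inputs, every empirical mass is at most $1/(m+1)$. The possible $x_1$ therefore have $w(m)\le\omega/\sqrt m$ in $L_2(P_n)$. By Lemma 2, their $(u/2)$-entropy is at most $c(1+\omega^2/u^2)$.

For each center $x_1'$, the clipped functions $x_0+x_1'$ form a VC-subgraph class of index at most $K+2$. Such a class, bounded by 1, has $(u/2)$-entropy at most $cK\log(e/u)$ in every $L_2$ space (van der Vaart and Wellner 1996, Theorem 2.6.7). Hence $H(u)\le cK\ell_n+c\omega^2/u^2$ on $[1/n,1]$, and Lemma 3 applies. $\square$

### A.7. Proof of Corollary 2

View $\mathcal D$ in $L_2(P_n;\mathbb R^p)$, where its members have norm at most $B\sqrt p$. In each coordinate, use the span of the first $K$ eigenvectors and the indicators of the $l$ most frequent inputs. This space has dimension at most $p(K+l)$. As in Section A.6, its squared approximation error is at most $2C/\{(l+1)\sigma_{K+1}\}$.

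For $m\ge2pK$, the choice $l=\lfloor m/p\rfloor-K$ gives $w(m)^2\le4pC/(m\sigma_{K+1})$. Cover $\mathcal D$ at accuracy $u/(2\Lambda)$ by Lemma 2, clip the centers to the cube, and cover $\mathcal F$ at accuracy $u/2$. This gives

$$
H(u)\le H_{\mathcal F}(u/2)+2pK\log\Big(1+\frac{8\Lambda B\sqrt p}u\Big)+\frac{cp\Lambda^2C}{\sigma_{K+1}u^2}.
$$

Lemma 3 and (8) prove (a).

For (b), we may take $\Lambda=\sqrt p$. The Sobolev ball has $H_{\mathcal F}(u)\le cu^{-p/\alpha}$ (van der Vaart and Wellner 1996, Theorem 2.7.1), and this term absorbs the logarithm. Apply Lemma 3 with $q=p/\alpha$. If $p=2\alpha$, include the term in $(A_1/u)^2$ instead.

For (c), let $\mathcal S$ be a regular grid spanning $[-B,B]^p$ with at least $n$ points. Let $W$ be the orthogonal projection onto the affine functions on this grid. Take $Q=(I-W)^\top(I-W)$ and $C=n^{-2}$, and let $\mathcal D$ contain all members of $\mathcal D_p$ with values in the cube. Then $\sigma_{p+2}\ge1$, and the identity embedding has $U=0$.

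For each $k\le n$, the grid contains $k$ points at mutual distance at least $ck^{-1/p}$. Place disjoint rescaled copies of a smooth bump at these points. Every signed sum of them with height at most $ck^{-\alpha/p}$ belongs to the Sobolev ball. Apply Lemma 4, with $k$ chosen as in Section A.4 and with $k=n$ if $p=2\alpha$. $\square$

### A.8. Proof of Corollary 3

Let $\tilde\rho$ be the sequence for $\{\widetilde X\}$. Every mixture from $\mathcal D$ is within Frobenius distance $\sqrt C$ of a stack of weighted copies of $\widetilde X$, and that stack has the same pairwise distances as $\widetilde X$.

Let $2\le m\le\min(N,n)$ and $k=\lfloor m/2\rfloor\ge m/3$. Among any $m$ inputs, at least $k$ are displaced by at most $\sqrt{C/k}$. Thus $\rho_m\le\tilde\rho_k+\Lambda\sqrt{C/k}$, and so $\delta_n(\rho)\le3\delta_n^{\widetilde X}+2t_n$. Theorem 1 gives the upper bound.

Since $\widetilde X\in\mathcal D$, Lemma 4 gives the lower bound $\delta_n^{\widetilde X}/8$. Next take $k=\min(N,n)$ and $a<\min\{1,\frac\Lambda2\sqrt{C/k}\}$. Let the head be a triangular wave in the first coordinate, with extreme values $\pm a$ and slopes $\pm\Lambda$. Each point is within $2a/\Lambda$ of both a maximum and a minimum. Any signs on $k$ inputs can therefore be realized at transfer cost at most $4ka^2/\Lambda^2\le C$. Lemma 4 gives the further lower bound $t_n/16$. $\square$
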